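# Non-linear Gradient Algorithms for Parameter Estimation: Which Exponents Give Finite-Time Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient algorithm for the cost $|e|^{p+1}/(p+1)$ estimates a single persistently excited parameter in finite time for every $p<1$, and escapes from infinity in finite time for every $p>1$. For two or more parameters we determine the possible sets of exponents for which these properties hold uniformly. Over bounded persistently exciting regressors, they are exactly the $F_\sigma$ subsets of $(0,\infty)\setminus\{1\}$, and each is realized by a $C^\infty$ periodic regressor. Changing the cost does not remove this dependence. If an even, continuously differentiable, positive definite convex cost gives finite-time convergence for every smooth periodic regressor for which an exponent $p<1$ does, then it equals $|e|^{p+1+o(1)}$ near zero. For bounded regressors without an excitation assumption, the possible sets of exponents giving asymptotic convergence are exactly the $G_\delta$ sets.

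## I. Introduction

Consider the regression $y(t)=u^T(t)\theta_0$, with unknown $\theta_0\in\mathbb R^n$, known regressor $u$ and scalar measurement $y$. An estimate $\hat\theta$ has parameter error $x=\hat\theta-\theta_0$ and output error $e=u^Tx$. For bounded regressors with Persistence of Excitation (PE), the linear gradient algorithm converges exponentially [2], [3].

To accelerate it, Rueda-Escobedo and Moreno [1] replaced the correction $e$ by a signed power with exponent $p$, or by a sum of such powers. For $n=1$ they proved under PE that any $p<1$ gives finite-time convergence, any $p>1$ gives escape from infinity, and any sum containing both kinds gives fixed-time convergence. For $n>1$ they obtained asymptotic stability, together with a piecewise constant regressor that gives finite-time convergence for all $0<p<1$. They left open which signals produce finite-time and fixed-time convergence.

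Later results obtain these properties from additional structure: an injective regressor term [4], a dynamic reduction to scalar regressions [5], [6], or filters and hybrid updates [7], [8]. For the linear algorithm it is known that strong excitation can slow down or freeze the error [9], and the worst rate under PE is known up to constants in each dimension [10]. Linear convergence without PE is studied in [11]. To our knowledge, it was not known whether one regressor can give finite-time convergence for one exponent in $(0,1)$ and fail to do so for another.

We show that this happens for every $n\ge2$, and we find all the sets of successful exponents. For example, some smooth periodic regressor gives finite-time convergence exactly for the rational $p\in(0,1)$. Hence the signals asked for in [1] have no characterization that is independent of the exponent, or monotone in it. Adding a correction term can turn a fixed-time estimator into one that is not even exponentially convergent. Moreover, no convex cost of the class defined in Section II gives finite-time convergence on all the regressors served by two different exponents.

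The construction uses bursts of oscillation that reduce the error only over a prescribed range of magnitudes. On one side of that range the effective gain is too low. On the other it is too high, which is the effect found in [9], [10]. As $p$ varies, the ranges move like shadows under a moving light. We arrange them in the spirit of Falconer's sets with prescribed projections [12], although no result of [12] is used.

## II. Motivation and Problem Statement

Call $g:\mathbb R\to\mathbb R$ *admissible* if it is odd, continuous, non-decreasing and positive on $(0,\infty)$. The gradient algorithm for the convex cost $J(e)=\int_0^eg$ has the error dynamics
$$\dot x=-g\big(u^T(t)x\big)\,u(t).\tag{1}$$
With $\lceil e\rfloor^p=|e|^p\operatorname{sign}(e)$, the *single* and *composite* algorithms of [1] are
$$g(e)=\lceil e\rfloor^p,\qquad g(e)=\sum_{i=1}^h\lceil e\rfloor^{p_i}.$$
All exponents are positive, and $p_m$, $p_M$ denote the smallest and the largest. The case $h=1$ is allowed.

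Regressors are always bounded and piecewise continuous. Along (1),
$$\tfrac{d}{dt}\|x\|^2=-2e\,g(e)\le0.\tag{2}$$
Since $g$ is monotone, the distance between two solutions is also non-increasing. Solutions therefore exist and are unique for all forward times.

**Definition 1.** The regressor is of PE if there are $T,\epsilon>0$ such that $\int_t^{t+T}|u^T(s)\mu|\,ds\ge T\epsilon$ for all $t\ge0$ and all unit vectors $\mu$. △

**Definition 2.** System (1)

- is *globally uniformly finite-time stable* (GUFTS) if for each $R$ there is $\mathbf T$ such that $\|x(t_0)\|\le R$ implies $x(t_0+\mathbf T)=0$, for all $t_0\ge0$;
- *escapes from infinity* if for each $r>0$ there is $\mathbf T$ such that $\|x(t_0+\mathbf T)\|\le r$ for all $t_0\ge0$ and all $x(t_0)$;
- is *uniformly fixed-time stable* (UFxTS) if it has both properties;
- *converges* if every solution, from every initial time, tends to zero. △

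Unlike [1], we require the settling time to be bounded on balls. In Theorems 2 and 3, GUFTS fails through solutions that never reach zero, so those theorems hold under either convention.

For the single algorithm, define
$$\mathcal F(u)=\{p<1:\text{(1) is GUFTS}\}\cup\{p>1:\text{(1) escapes from infinity}\},$$
$$\mathcal C(u)=\{p>0:\text{(1) converges}\}.$$
For $n=1$, PE gives $\mathcal F(u)=(0,\infty)\setminus\{1\}$ [1, Theorems 1 and 2]. Our problem is to find all the possibilities for $n\ge2$. Recall that an $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is a countable intersection of open sets.

## III. Main Result

Throughout this section $n\ge2$. The proofs are in the Appendices.

### A. Persistently exciting regressors

There is one restriction on the set of exponents.

**Theorem 1.** If $u$ is bounded and of PE, then $\mathcal F(u)$ is an $F_\sigma$ set. △

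The next theorem shows that there is no other.

**Theorem 2.** Let $S\subset(0,\infty)\setminus\{1\}$ be an $F_\sigma$ set. There is a periodic $C^\infty$ regressor of PE with $\mathcal F(u)=S$. For this regressor, every composite algorithm has the following properties.

1. It is GUFTS if and only if $p_m\in S\cap(0,1)$. It escapes from infinity if and only if $p_M\in S\cap(1,\infty)$. Thus it is UFxTS if and only if both conditions hold.
2. If $p_m<1$ and $p_m\notin S$, there is $C>0$ such that every solution starting in a certain non-empty open cone satisfies
$$\|x(t)\|\ge\exp(-C\ln^4t)$$
along a sequence $t\to\infty$.
3. If $p_M>1$ and $p_M\notin S$, there are $c>0$ and initial errors of arbitrarily large norm $R$ whose norm is still at least $R/2$ after a time $\exp\big(c(\ln R)^{1/4}\big)$.

For $n=2$, the regressor can instead be taken continuous and periodic with $\|u(t)\|\equiv1$. △

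On the same regressor the linear algorithm converges exponentially and reaches the unit ball in time $O(\ln R)$. So each exponent $p\neq1$ outside $S$ is slower than the linear algorithm in the very regime that it was meant to accelerate.

The smoothness in Theorem 2 cannot be raised to analyticity.

**Proposition 1.** If $u$ is real analytic on $\mathbb R$, then $\mathcal F(u)=\emptyset$. △

### B. General convex costs

One might look for a cost that works whenever a given power does, and in further cases as well. Near zero, such a cost must have the same exponent.

**Theorem 3.** Let $0<p<1$ and let $g$ be admissible. Suppose that $\ln g(e)/\ln e$ does not tend to $p$ as $e\downarrow0$. Then there is a periodic $C^\infty$ regressor of PE for which the single algorithm with exponent $p$ is GUFTS, while the algorithm with correction $g$ has a non-empty open cone of initial errors that never reach zero. △

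In particular, if $0<p<p'<1$, no admissible $g$ is GUFTS for every regressor with $p\in\mathcal F(u)$ or $p'\in\mathcal F(u)$.

### C. Regressors without persistent excitation

When PE is dropped, convergence itself depends on the exponent.

**Theorem 4.** For every bounded regressor, $\mathcal C(u)$ is a $G_\delta$ set. Conversely, let $S\subset(0,\infty)$ be a $G_\delta$ set. There is a $C^\infty$ regressor, bounded together with each of its derivatives, for which a composite algorithm converges if and only if $p_m\in S$. In particular, $\mathcal C(u)=S$. △

## IV. Examples

This section constructs the regressors for $n=2$. Put
$$v(\phi)=(\cos\phi,\sin\phi)^T,\qquad v^\perp(\phi)=(-\sin\phi,\cos\phi)^T.$$

### A. Bursts

Fix smooth functions $\chi,\varphi:[0,1]\to[0,1]$ as follows. The function $\chi$ vanishes near $0$ and $1$, and equals $1$ on $[\frac16,\frac56]$. The function $\varphi$ vanishes outside $(\frac26,\frac56)$, equals $1$ on $[\frac36,\frac46]$, and satisfies $|\varphi'|\le8$. A *pulse* is the signal
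$$u(t)=a\,\chi(t/\ell)\,v\big(\beta\varphi(t/\ell)\big),\qquad0\le t\le\ell.$$
It takes each of the values $av(0)$ and $av(\beta)$ on an interval of length $\ell/6$.

Given integers with $k+2\le\xi<\eta$, set
$$\tau=4^{-k},\qquad A=2^{k-\xi},\qquad B=2^{k+\eta}.$$
The *burst* $(\xi,\eta,k)$ lasts a time $\tau$ and consists of $N=\tau/\ell$ consecutive equal pulses. It has two versions:

- *Smooth version:* $a=4A$, $\beta=1/4$ and $\ell=1/(16AB)$. Here $N=2^{4+\eta-\xi}$.
- *Unit-norm version:* $a=1$, $\beta=A$ and $\ell=A/B$, with $\chi$ replaced by $1$. Here $N=2^{\xi+\eta-2k}$.

In both versions $N$ is an integer and
$$a\le1,\qquad\beta\le\tfrac14,\qquad a\beta=A,\qquad\frac{\beta}{a\ell}=B.\tag{3}$$

### B. Ladders

Fix $b\in\{0,1\}$. For $j\ge1$ put
$$Y_j=20j(j+b),\qquad Z_j=[Y_j+10j,\;Y_{j+1}-10j],\qquad w_j=\lceil\sqrt j\,\rceil\le j.$$
Choose integers $\zeta_j\in Z_j$ and $m_j\in[-j,j]$. *Stage* $j$ consists of four bursts, in the order
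$$\begin{aligned}
\mathsf L_j&=(Y_j-3j,\ \zeta_j-w_j,\ 2j),\\
\mathsf L_j'&=(Y_j-3j,\ \zeta_j+m_j-w_j,\ j),\\
\mathsf R_j&=(\zeta_j+w_j,\ Y_{j+1}+3j,\ 2j),\\
\mathsf R_j'&=(\zeta_j+m_j+w_j,\ Y_{j+1}+3j,\ j).
\end{aligned}$$
Stages $1,2,\dots$ fill the interval $[0,\frac45)$. On $(\frac45,\frac85]$ place the same bursts in the opposite order. Extend by continuity at $t=\frac45$, and then periodically. We call the result a *ladder*.

In the smooth version, stage $j$ has $a\le2^{2+5j-20j^2}$ and $1/\ell\le2^{100j}$. The derivative of order $\nu$ is bounded by $C_\nu a\ell^{-\nu}$, which tends to zero as $j\to\infty$. Hence the ladder is $C^\infty$. In the unit-norm version $\beta\to0$, so the ladder is continuous. Both versions are of PE, because they are continuous and periodic and their values span $\mathbb R^2$.

The exponent will enter through
$$\sigma(p)=\frac{1-p}{1+p},$$
a homeomorphism of $(0,\infty)$ onto $(-1,1)$. Appendix I shows that a burst acts essentially only when $-\sigma\log_2\|x\|$ lies in $[\xi+\sigma k,\eta+\sigma k]$. The pair $\mathsf L_j,\mathsf R_j$ thus covers $[Y_j,Y_{j+1}]$ except for a slit, and so does $\mathsf L_j',\mathsf R_j'$. The slit centres are a distance $|\sigma j-m_j|$ apart, and the error stalls when the slits line up.

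### C. Particular cases

Take $b=0$, $\zeta_j=Y_j+10j$ and $m_j=\lfloor j/7\rfloor$. Since $\sigma(3/4)=1/7$, the proof of Theorem 2 applies to this ladder with $S=(0,\infty)\setminus\{\frac34,1\}$. Every $p\in(0,1)$ gives finite-time convergence except $p=3/4$. The composite algorithm with exponents $\{\frac45,\frac32\}$ is UFxTS, but after adding a term with exponent $\frac34$ it is not exponentially convergent. Thus the comparison principle used for $n=1$ in [1] fails for $n=2$.

Theorem 2 also allows $\mathcal F(u)$ to be a single exponent, a Cantor set, or $\mathbb Q\cap(0,1)$. By Theorem 1 and Baire's theorem, it cannot be $(0,1)\setminus\mathbb Q$ under PE.

Theorem 4 gives a regressor for which the linear algorithm converges and no other single algorithm does. It gives another for which all single algorithms converge except the linear one.

## V. Conclusions

With two or more parameters and a bounded regressor of PE, the only restriction on the set of exponents giving uniform finite-time behaviour is that it is $F_\sigma$ and omits $1$. An exact description of the favourable regressors must therefore involve the exponent itself. No admissible cost serves all the regressors of two different exponents below one.

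The regressors constructed here oscillate on infinitely many time scales, and we do not claim that they are typical. We have not determined whether the necessary condition $g(e)=e^{p+o(1)}$ given by Theorem 3 can be sharpened.

## Appendix I. Auxiliary Estimates

Here $n=2$, and either version of the bursts may be used.

### A. The profile of a cost

For admissible $g$, the cost $J$ is an increasing bijection of $(0,\infty)$. Define $\Psi:\mathbb R\to\mathbb R$ by
$$J\big(2^{-s-\Psi(s)}\big)=4^{-s}.$$
The inverse $J^{-1}$ is increasing and concave, and vanishes at zero. Hence $\lambda J^{-1}(W)\le J^{-1}(\lambda W)\le J^{-1}(W)$ for $0<\lambda\le1$. Taking logarithms shows that $\Psi$ is 1-Lipschitz.

For a composite algorithm, $J(e)$ is comparable to $|e|^{1+p_m}$ where $J\le1$, and to $|e|^{1+p_M}$ where $J\ge1$. Since $2/(1+p)=1+\sigma(p)$,
$$\Psi(s)=\sigma(p_m)s+O(1)\quad(s\ge0),\qquad\Psi(s)=\sigma(p_M)s+O(1)\quad(s\le0).\tag{4}$$

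Fix a burst $(\xi,\eta,k)$ and a radius $r=2^{-\rho}$. The *depth* of $\rho$ in the burst is
$$d(\rho)=\min\{\Psi(\rho-k)-\xi,\ \eta-\Psi(\rho-k)\}.$$
Put $W=r^2/\tau$, $e_*=J^{-1}(W)$ and $g_*=W/e_*$. The definitions give
$$Ar=2^{\Psi(\rho-k)-\xi}e_*,\qquad Br=2^{\eta-\Psi(\rho-k)}g_*.\tag{5}$$
For all real $e$ we also have
$$e\,g(e)\ge g_*|e|-W,\qquad e\,g(e)\ge e_*|g(e)|-W.\tag{6}$$
The first inequality is trivial for $|e|\le e_*$, and otherwise follows from $e\,g(e)\ge J(e)\ge g_*|e|$. The second follows from $J(e_*)\ge J(|e|)+g(|e|)(e_*-|e|)$.

### B. Positive depth

**Proposition 2.** Suppose that $d(\rho)\ge D\ge4$ on $[\rho_1,\rho_2]$ and that $2^{D-6}>\rho_2-\rho_1$. If $\|x\|\le2^{-\rho_1}$ at the start of the burst, then $\|x\|\le2^{-\rho_2}$ at its end. △

*Proof.* Otherwise the norm stays in $[2^{-\rho_2},2^{-\rho_1}]$ throughout the burst. Consider one pulse, with initial state $x_0$ of norm $r$. We use the usual alternative, also underlying [1, Theorem 4], that the state either moves appreciably or produces an output error.

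Suppose first that $\|x-x_0\|\le\beta r/6$ during the pulse. One of $|v(0)^Tx_0|$ and $|v(\beta)^Tx_0|$ is at least $r\sin(\beta/2)\ge\beta r/3$. By (3) and (5), $|e|\ge Ar/6\ge2^De_*/6$ on an interval of length $\ell/6$.

In the opposite case, $a\int|g(e)|\,dt\ge\beta r/6$. Hence $\int|g(e)|\,dt\ge\ell Br/6\ge\ell\,2^Dg_*/6$.

In both cases (6) gives
$$\int e\,g(e)\,dt\ge\frac{\ell W}{6}\Big(\frac{2^D}{6}-1\Big)\ge2^{D-6}\,\frac{r^2}{N}.$$
By (2), each pulse multiplies $\|x\|^2$ by at most $1-2^{D-5}/N\le2^{-2^{D-5}/N}$. Over $N$ pulses, $\log_2\|x\|$ falls by at least $2^{D-6}>\rho_2-\rho_1$, a contradiction. ∎

### C. Negative depth

Every value of a burst has the form $u=\alpha v(\phi)$ with $\alpha\ge0$ and $0\le\phi\le1/4$. For a non-zero solution $x=rv^\perp(\psi)$,
$$r\dot\psi=\alpha\cos(\phi-\psi)\,g\big(\alpha r\sin(\phi-\psi)\big).$$
This is non-positive for $\psi\in(\frac14,1)$ and non-negative for $\psi\in(-1,0)$. Therefore the sector
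$$K=\{rv^\perp(\psi):r\ge0,\ 0\le\psi\le\tfrac14\}$$
is forward invariant.

**Proposition 3.** Let $[t_1,t_2]$ be covered, up to finitely many points, by non-overlapping bursts. Suppose that $\sum2^{d(\rho)}\le2^{-7}$ over these bursts, and that only finitely many of them satisfy $\Psi(\rho-k)>\eta$. If $x(t_1)\in K$ has norm $r=2^{-\rho}$, then $\|x(t_2)\|\ge r/2$. △

*Proof.* We compare $x$ with a curve $z$ of constant norm, using a convexity estimate of the kind found in [13]. On bursts with $\Psi(\rho-k)>\eta$, let $z=rv^\perp(\phi(t))$, where $\phi$ is the angle $\beta\varphi$ of the current pulse. Elsewhere let $z=rv^\perp(0)$. The curve is Lipschitz and lies in $K$.

Since $\chi=1$ wherever $\varphi'\ne0$, we have $\dot z=-\gamma u$, with $\gamma=r\dot\phi/a$ on the first kind of burst and $\gamma=0$ elsewhere. Writing $\bar e=u^Tz$,
$$\tfrac12\tfrac d{dt}\|x-z\|^2=-(e-\bar e)\big(g(e)-\gamma\big).\tag{7}$$
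On a given burst put $\lambda=2^{d(\rho)+3}\le1$. As $d(\rho)<0$, there are two cases.

- If $\Psi(\rho-k)>\eta$, then $\bar e=0$ and $|\gamma|\le8Br=\lambda g_*$. By (6), the right side of (7) is at most $\lambda g_*|e|-e\,g(e)\le\lambda W$.
- If $\Psi(\rho-k)<\xi$, then $\gamma=0$ and $|\bar e|\le Ar\le\lambda e_*$. By convexity, the right side is $g(e)(\bar e-e)\le J(\bar e)\le\lambda W$.

Thus each burst, or part of one, increases $\|x-z\|^2$ by at most $2\lambda W\tau=2^{d(\rho)+4}r^2$. Initially $\|x-z\|\le r/4$. Hence $\|x(t_2)-z(t_2)\|^2\le r^2/16+r^2/8<r^2/4$. ∎

### D. Behaviour on a ladder

For any admissible $g$, a ladder takes each ball into any smaller ball of positive radius within a bounded time, uniformly in $t_0$. (All balls are centred at zero.) To see this, suppose that the norm is constant over a period. Then $e\equiv0$ by (2), so $x$ is constant and orthogonal to all values of $u$, and hence $x=0$. The continuous period map therefore strictly decreases every non-zero norm, and does so by a uniform amount on each compact annulus.

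**Proposition 4.** Consider a ladder and a composite algorithm. Let either $\sigma=\sigma(p_m)>0$ or $\sigma=\sigma(p_M)<0$, and suppose that $|\sigma j-m_j|\ge4w_j$ for all large $j$. Then (1) is GUFTS in the first case and escapes from infinity in the second. △

*Proof.* Let $\sigma\rho\in[Y_j,Y_{j+1}]$. Then $|\rho|>2j$, so $\rho-k$ has the sign of $\sigma$ for each burst of stage $j$. By (4),
$$d(\rho)=\min\{\sigma\rho-(\xi+\sigma k),\ (\eta+\sigma k)-\sigma\rho\}+O(1).$$
The slit centres $\zeta_j+2\sigma j$ and $\zeta_j+m_j+\sigma j$ lie in $[Y_j,Y_{j+1}]$. For large $j$ they are at least $4w_j$ apart. Let $\omega_j$ be their midpoint.

The $\mathsf L$ burst associated with the larger centre satisfies
$$\xi+\sigma k\le Y_j-j,\qquad\eta+\sigma k\ge\omega_j+w_j.$$
The $\mathsf R$ burst associated with the smaller centre satisfies
$$\xi+\sigma k\le\omega_j-w_j,\qquad\eta+\sigma k\ge Y_{j+1}+j.$$
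Their depths are thus at least $w_j-O(1)$ for $\sigma\rho\in[Y_j,\omega_j]$ and $\sigma\rho\in[\omega_j,Y_{j+1}]$, respectively. These ranges of $\rho$ have length $O(j)=o(2^{w_j})$. Proposition 2 therefore applies to both bursts for all $j\ge j_1$, with $j_1$ large. Put $r_j=2^{-Y_j/\sigma}$.

If $\sigma>0$, then $r_j\downarrow0$. In the first half of a period the $\mathsf L$ bursts of a stage precede its $\mathsf R$ bursts, so stage $j$ takes the ball of radius $r_j$ into that of radius $r_{j+1}$. A solution that starts a period with norm at most $r_{j_1}$ is therefore zero at its midpoint.

If $\sigma<0$, then $r_j\uparrow\infty$. In the second half of a period the order is reversed, so stage $j$ takes the ball of radius $r_{j+1}$ into that of radius $r_j$. Any state at the midpoint has norm at most $r_{j+1}$ for some $j\ge j_1$. Stages $j,j-1,\dots,j_1$ then bring its norm down to at most $r_{j_1}$.

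In both cases, the observation preceding the proposition completes the proof. ∎

**Proposition 5.** Consider a ladder and any admissible $g$. Let $j$ be sufficiently large, and suppose that
$$|\Psi(\rho-2j)-\zeta_j|\le\frac{w_j}2,\qquad|\Psi(\rho-j)-\zeta_j-m_j|\le\frac{w_j}2.\tag{8}$$
If $x(t_1)\in K$ has norm $2^{-\rho}$, then $\|x(t_1+2^{\sqrt j/4})\|\ge2^{-\rho-1}$. △

*Proof.* By (8), the bursts of stage $j$ have $d(\rho)\le-w_j/2$. Also $\Psi(\rho-2j)\in[Y_j+9j,\,Y_{j+1}-9j]$. For the other stages we use that $\Psi$ is 1-Lipschitz.

In a stage $i<j$ we have $|k-2j|\le2j$ and $\eta\le Y_j+3j$, so $d(\rho)\le-4j$.

In a stage $i>j$ we have $|k-2j|\le2i$ and $\xi\ge Y_i-3i$. Since $Y_i-Y_{j+1}\ge9(i-j-1)$,
$$\xi-\Psi(\rho-k)\ge Y_i-Y_{j+1}+9j-5i\ge4i-9\ge i.$$
Thus only finitely many bursts per period have $\Psi(\rho-k)>\eta$. Over one period,
$$\sum2^{d(\rho)}\le8\big(2^{-w_j/2}+j2^{-4j}+2^{-j}\big)\le24\cdot2^{-\sqrt j/2}.$$
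An interval of length $2^{\sqrt j/4}$ meets at most $2^{\sqrt j/4}+2$ periods. For large $j$, Proposition 3 applies. ∎

### E. Encoding a set

**Proposition 6.** Let $G\subset(-1,1)$ be a non-empty $G_\delta$ set. There are integers $m_j\in[-j,j]$ such that

- if $\sigma\in G$, then $|\sigma j-m_j|\le2$ for infinitely many $j$;
- if $\sigma\in\mathbb R\setminus G$, then $|\sigma j-m_j|\ge4w_j$ for all large $j$. △

*Proof.* Write $G=\bigcap_\nu U_\nu$, with decreasing open sets $U_\nu\subset(-1,1)$. We use Whitney's decomposition. Let $3I$ denote the interval concentric with $I$ and three times as long. Each $U_\nu$ is the union of the maximal closed dyadic intervals $I$ with $3I\subset U_\nu$. If $\sigma\in3I$ for such an interval, maximality gives
$$0<\operatorname{dist}(\sigma,\mathbb R\setminus U_\nu)\le6|I|.$$
Hence, for each $\nu$, a given point lies in only finitely many of the intervals $3I$.

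List the intervals from all the $U_\nu$ as $I_1,I_2,\dots$, keeping repetitions that come from different $\nu$. A point of $G$ lies in infinitely many $I_i$. A point outside $G$ lies in finitely many $U_\nu$, and so in finitely many $3I_i$.

Divide a tail of the positive integers into consecutive finite blocks. By starting late and taking each block long enough, we can arrange that block $i$ has $\sum1/j\ge|I_i|$ and that each of its elements satisfies $j^{-1/4}\le|I_i|$. For $j$ in block $i$, choose $c_j\in I_i$ so that the intervals $[c_j-1/j,c_j+1/j]$ cover $I_i$. Put $m_j=\lfloor jc_j\rfloor$, and $m_j=0$ before the first block.

If $\sigma\in I_i$, some $j$ in block $i$ has $|\sigma j-m_j|\le2$. If $\sigma\notin3I_i$, every $j$ in that block has $|\sigma j-m_j|\ge j^{3/4}-1$, which exceeds $4w_j$ for large $j$. ∎

## Appendix II. Proofs of the Main Results

### A. Proof of Theorem 1

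Solutions depend continuously on $p$. Indeed, let $x$ and $\tilde x$ have the same initial data and corrections $g$ and $\tilde g$. With $M=\|x(t_0)\|\sup\|u\|$, monotonicity of $g$ gives
$$\tfrac12\tfrac d{dt}\|x-\tilde x\|^2\le2M\max_{|e|\le M}|g(e)-\tilde g(e)|.$$

By [1, Theorem 4], the single algorithm is globally uniformly asymptotically stable for every $p>0$ and every bounded, piecewise continuous regressor of PE. Consequently:

- An exponent $p<1$ belongs to $\mathcal F(u)$ if and only if, for some integer $\mathbf T$, $x(t_0+\mathbf T)=0$ whenever $t_0\ge0$ and $\|x(t_0)\|\le1$.
- An exponent $p>1$ belongs to $\mathcal F(u)$ if and only if, for some integer $\mathbf T$, $\|x(t_0+\mathbf T)\|\le1$ for all initial data.

For fixed $\mathbf T$, each condition is an intersection of closed conditions on $p$. Hence $\mathcal F(u)$ is $F_\sigma$. ∎

### B. Proof of Theorem 2

First let $n=2$. The set $G=(-1,1)\setminus\sigma(S)$ is $G_\delta$ and contains $0$. Take $m_j$ from Proposition 6, and form the ladder with $b=0$ and $\zeta_j=Y_j+10j$, in either version. Proposition 4 gives the "if" statements in item 1.

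If $p_m\ge1$, then $\|\dot x\|\le h\|x\|$ in the unit ball, so no non-zero solution reaches zero. If $p_M\le1$, then $\|\dot x\|\le2h\|x\|$ outside that ball, so there is no escape from infinity. The remaining "only if" statements follow from items 2 and 3, which we now prove.

Let $\sigma=\sigma(p_m)>0$ in item 2 and $\sigma=\sigma(p_M)<0$ in item 3. In either case $\sigma\in G$. For the infinitely many $j$ with $|\sigma j-m_j|\le2$, put
$$\rho_j=2j+\zeta_j/\sigma.$$
Both $\rho_j-2j$ and $\rho_j-j$ have the sign of $\sigma$. By (4),
$$\Psi(\rho_j-2j)=\zeta_j+O(1),\qquad\Psi(\rho_j-j)=\zeta_j+m_j+O(1).$$
Thus (8) holds for all large such $j$. Moreover, $|\rho_j|=O(j^2)$.

In item 2, $\rho_j\to+\infty$. A solution starting in $K\setminus\{0\}$ stays in $K$ and tends to zero. For each large such $j$, it therefore has norm $2^{-\rho_j}$ at some time $t_j\ge0$. At $t=t_j+2^{\sqrt j/4}$, Proposition 5 gives $\|x(t)\|\ge2^{-\rho_j-1}$. Since $j^2\le(4\log_2t)^4$, item 2 follows.

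In item 3, $R_j=2^{-\rho_j}\to\infty$ and $\ln R_j=O(j^2)$. A solution starting in $K$ with norm $R_j$ keeps at least half of that norm for a time $2^{\sqrt j/4}\ge\exp\big(c(\ln R_j)^{1/4}\big)$.

For $n>2$, put the smooth ladder in the first two coordinates. After each period insert $n-2$ intervals of unit length. On these, let $u$ be a translate of $\chi$ times the coordinate vectors $3,\dots,n$, in turn. The new regressor is smooth, periodic and of PE, and the dynamics decouple.

The first two coordinates follow the planar system with pauses of fixed length, so all the planar conclusions persist. Each other coordinate has non-increasing modulus and obeys $\dot x_i=-g(x_i)$ for a time at least $2/3$ in each period. It is GUFTS if $p_m<1$, because $\int_0^1de/g(e)<\infty$. It escapes from infinity if $p_M>1$, because $\int_1^\infty de/g(e)<\infty$. The cone in item 2 is $\operatorname{int}K\times\mathbb R^{n-2}$. ∎

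### C. Proof of Theorem 3

It suffices to treat $n=2$, since the extension just given applies unchanged. Put $\sigma=\sigma(p)\in(0,1)$. For $e>0$ we have $\frac e2g(\frac e2)\le J(e)\le e\,g(e)$. At $e=2^{-s-\Psi(s)}$,
$$\frac{\ln J(e)}{\ln e}=\frac{2s}{s+\Psi(s)}.$$
The hypothesis therefore says that $\Psi(s)/s$ does not tend to $\sigma$ as $s\to\infty$.

Suppose first that $\Psi$ is bounded above on $[0,\infty)$. Then $J(e)=O(e^2)$ and $g(e)\le J(2e)/e=O(e)$ as $e\downarrow0$. No non-zero solution with correction $g$ reaches zero. By Proposition 4, any smooth ladder with $m_j=0$ proves the theorem.

Now let $\Psi$ be unbounded above on $[0,\infty)$. For $b=0$ and $b=1$, the intervals $Z_j$ are
$$[20j^2+10j,\ 20j^2+30j+20],\qquad[20j^2+30j,\ 20j^2+50j+40].$$
Together they cover $[30,\infty)$. We claim that, for one value of $b$ and infinitely many $j$, there is $s_j\ge0$ with
$$\Psi(s_j)\in Z_j,\qquad|\Psi(s_j+j)-\Psi(s_j)-\sigma j|\ge5w_j.\tag{9}$$

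Suppose not. Start at $s^{(0)}\ge0$ with $\Psi(s^{(0)})$ sufficiently large. Define $s^{(\nu+1)}=s^{(\nu)}+j_\nu$, where $\Psi(s^{(\nu)})\in Z_{j_\nu}$ for one of the two values of $b$. Inductively,
$$|\Psi(s^{(\nu+1)})-\Psi(s^{(\nu)})-\sigma j_\nu|<5w_{j_\nu}\le\sigma j_\nu/2.$$
Thus $\Psi(s^{(\nu)})$ increases to infinity and $j_\nu\to\infty$. The increments of $\Psi$ equal $(\sigma+o(1))j_\nu$, and summing them gives $\Psi(s^{(\nu)})/s^{(\nu)}\to\sigma$. Since $j_\nu^2\le\Psi(s^{(\nu)})$, the steps are $o(s^{(\nu)})$. The Lipschitz property then gives $\Psi(s)/s\to\sigma$, a contradiction. This proves the claim.

For the indices in (9), set
$$\zeta_j=\lfloor\Psi(s_j)\rfloor,\qquad m_j=\lfloor\Psi(s_j+j)\rfloor-\zeta_j.$$
Then $\zeta_j\in Z_j$, and $|m_j|\le j$ because $\Psi$ is 1-Lipschitz. For the other indices, set $\zeta_j=Y_j+10j$ and $m_j=0$. Form the smooth ladder with these data.

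For all large $j$ we have $|\sigma j-m_j|\ge4w_j$. By Proposition 4, the single algorithm with exponent $p$ is GUFTS.

For the correction $g$, condition (8) holds at $\rho_j=s_j+2j\to\infty$ for the large indices in (9). A solution starting in $K\setminus\{0\}$ passes through all sufficiently small radii $2^{-\rho_j}$. By Proposition 5, it then stays non-zero for a further time $2^{\sqrt j/4}$. These times are unbounded, so it never reaches zero. ∎

### D. Proof of Theorem 4

Let $x_p(t;t_0,x_0)$ denote the solution of the single algorithm. Then
$$\mathcal C(u)=\bigcap_{\nu\in\mathbb N}\ \bigcup_{t\ge\nu}\Big\{p:\max_{\|x_0\|\le\nu}\|x_p(t;\nu,x_0)\|<1/\nu\Big\}.$$
The inclusion from left to right is Dini's theorem. For the converse, any given solution has norm at most $\nu$ at time $\nu$ for all large $\nu$, so its limiting norm is below $1/\nu$. The sets in braces are open by the estimate in the proof of Theorem 1. Hence $\mathcal C(u)$ is $G_\delta$.

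If $S$ is empty, take $u=0$. Otherwise apply Proposition 6 to $G=\sigma(S)$. For $n=2$, concatenate the smooth bursts
$$(m_j-w_j,\ m_j+w_j,\ -j),\qquad j\ge j_1.$$
Since $-1\notin G$, we have $m_j+j\ge4w_j$ for large $j$. The requirement $k+2\le\xi$ therefore holds if $j_1$ is large. The durations are $4^j$, so the bursts fill $[0,\infty)$. Also $a\le1$ and $\ell=2^{2j-2w_j-4}\ge1/16$, so $u$ and each of its derivatives are bounded.

Let $\sigma=\sigma(p_m)$. By (4), uniformly for $\rho$ in a compact interval, the depth in burst $j$ is
$$d_j(\rho)=w_j-|\sigma j-m_j|+O(1).$$
If $p_m\in S$, this tends to infinity along a subsequence. By Proposition 2, for any $\rho_1<\rho_2$, infinitely many bursts take the ball of radius $2^{-\rho_1}$ into that of radius $2^{-\rho_2}$. Hence (1) converges.

If $p_m\notin S$, then $d_j(0)\le-3w_j+O(1)$, so $\sum_j2^{d_j(0)}<\infty$. By Proposition 3, a solution that starts sufficiently late in $K$ with norm $1$ has norm at least $1/2$ forever.

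For $n>2$, insert after each burst the $n-2$ unit intervals used in the proof of Theorem 2. The additional coordinates tend to zero, and the planar conclusions are unchanged. ∎

### E. Proof of Proposition 1

The case $u\equiv0$ is trivial. Otherwise fix $\mathbf T$ and factor out the finitely many zeros of $u$ in $[0,\mathbf T]$. This gives $u=\alpha\mu$ there, where $\mu$ is a smooth unit vector and the scalar $\alpha$ has finitely many zeros.

Choose a unit vector $z(0)\perp\mu(0)$ and solve $\dot z=-(\dot\mu^Tz)\mu$. Then $z\perp\mu$ and $\|z\|=1$ throughout. For the solution of the single algorithm with $x(0)=rz(0)$, direct differentiation and (2) give
$$\tfrac d{dt}\,z^Tx=-(\dot\mu^Tz)\,\mu^Tx,\qquad\int_0^{\mathbf T}|\alpha|^{1+p}\Big|\frac{\mu^Tx}{r}\Big|^{1+p}dt\le\frac{r^{1-p}}2.$$
Let $r\to0$ if $p<1$, and $r\to\infty$ if $p>1$. Then $\mu^Tx/r$ tends to zero in measure and is bounded by $1$ in modulus. Hence $z^T(\mathbf T)x(\mathbf T)/r\to1$. Since $\mathbf T$ was arbitrary, $p\notin\mathcal F(u)$. ∎
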